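# A WEIGHTED INTERIOR POINT METHOD FOR LINEAR PROGRAMMING THAT CONVERGES FOR EVERY FIXED STEP FRACTION BELOW ONE

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted affine scaling iteration is analysed for linear programs with a finite minimum and a strictly feasible point, with no assumption of nondegeneracy or uniqueness. For arbitrary step fractions in (0, 1), the iterates and multiplier estimates converge to a strictly complementary optimal pair if and only if the fractions have infinite sum. Revising the weights makes the multiplier estimates converge superfast.

## 1. Introduction

This paper takes up the convergence theory given by Osborne [11] for the affine scaling method of Dikin [5] and Barnes [2]. Each iteration solves one least squares problem, which supplies a direction and an estimate of the Kuhn-Tucker multipliers, and then moves a fraction Δ of the way to the boundary. Theorem 2.3 of [11] assumes that certain scaled normal matrices have uniformly bounded inverses, which excludes nonunique solutions. Its conclusions concern three matters:

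(i) optimality of the limit;

(ii) convergence of the multiplier estimates, in general only along a subsequence; and

(iii) at a nondegenerate vertex, a multiplier error of the order of the square of the objective error.

Osborne also sketches how weights in the least squares problem could make the multiplier error "superfast", that is, comparable with the product of all the preceding squared errors. The aim here is to obtain these conclusions without the assumptions and for steps of any length.

For the unweighted method this is impossible. Tsuchiya and Muramatsu [21] (see also [9]) proved convergence of the iterates and multipliers to optimal values for Δ ≤ 2/3. However, the multipliers can fail to converge for each larger Δ [6], and for Δ near 1 the limit can be nonoptimal [7], [15]. Saigal [12] replaces the squared residuals in the scaling by their $2r$-th powers, $r>1/2$, and treats degenerate problems under an upper bound on Δ that depends on $r$. The weights used here give the endpoint $r=1/2$, which is the well known entropy metric. Its continuous trajectories are studied in [1], [4], [10], and a short step discretisation in [14]. Line search versions for nonlinear objectives are analysed in [3], [18] subject to nondegeneracy conditions. What is added here is a theory of the discrete iteration, including its multipliers, that allows both degeneracy and steps arbitrarily close to the boundary.

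The main result is Theorem 2.1. With fixed weights, every sequence of fractions in (0, 1) with infinite sum gives convergence to a strictly complementary optimal pair, and the limiting multiplier is identified. In Section 3 the weights are revised during the iteration. Global convergence is retained, the superfast rate holds on degenerate problems, and a suitable choice of fractions gives Q-quadratic convergence. Section 4 returns to the unweighted method and shows that, within the range Δ ≤ 2/3, the rate in (iii) extends to all problems exactly when $\Delta\le2-\sqrt2$. Section 5 contains notes on implementation. All the rates are asymptotic, and no polynomial bound is claimed.

## 2. Development of the weighted method

The problem is

$$\min c^Tx\quad\text{subject to}\quad Ax\ge b,\tag{2.1}$$

where $A$ is $n\times p$ of rank $p$, $c\ne0$, the minimum is finite, and a strictly feasible $x^0$ is given. These are the only assumptions on the problem in this paper. Products and quotients of vectors are taken componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the 1-norm. The letter $C$ denotes positive constants that may depend on the sequence under discussion but not on $k$.

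Let $y^k=Ax^k-b>0$ and $r=Ax-b$. The weighted subproblem in [11, (2.15)] minimises $c^Tx$ subject to

$$\sum_{i=1}^n\omega_i\left(\frac{r_i-y_i^k}{y_i^k}\right)^2\le R^2 .$$

We write $\omega=w^ky^k$ with $w^k>0$, and call $w^k$ the weights. The descent direction $-d^k$ and the multiplier estimate $u^k$ are then determined by

$$u^k=\frac{w^k}{y^k}\,Ad^k,\qquad A^Tu^k=c.\tag{2.2}$$

Since $c^Td^k>0$ and the minimum is finite, $\mu_k=\max_i u_i^k/w_i^k$ is positive. Given a fraction $\Delta_k\in(0,1)$, set $t_k=\Delta_k/\mu_k$ and

$$x^{k+1}=x^k-t_kd^k,\qquad y^{k+1}=y^k\left(e-t_k\frac{u^k}{w^k}\right)\ge(1-\Delta_k)y^k.\tag{2.3}$$

The fractions may be chosen in any way, adaptively or otherwise. Put $S_k=\sum_{j<k}\Delta_j$.

For a subspace $V\subset\mathbb R^m$ and $y>0$, let $P_yz$ be the unique $u\in z+V^\perp$ with $yu\in V$. It minimises $\sum y_iu_i^2$ over $z+V^\perp$. The map $P_y$ is linear, vanishes on $V^\perp$, and fixes every $f$ with $yf\in V$.

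We use the following theorem of Stewart [13] and Todd [17], which goes back to Dikin: *the orthogonal projectors onto a fixed subspace, taken with respect to all positive diagonal inner products, are uniformly bounded.* The first two lemmas are standard consequences (compare Tseng and Luo [19]).

**Lemma 2.1.** (a) *The maps $P_y$ are bounded uniformly in $y>0$. In particular,*

$$\|f-P_yz\|\le C\operatorname{dist}(f,z+V^\perp)\quad\text{whenever } yf\in V.\tag{2.4}$$

(b) *For fixed $V$ and $z$ there is a $C$ such that $u=P_yz$ satisfies $\|yu\|\le C\sum y_iu_i^2$ for all $y>0$.*

**Proof.** The map $I-P_y$ is the orthogonal projector onto $V^\perp$ for the inner product with diagonal $y$. This gives (a).

For (b) let $E=\sum y_iu_i^2=z^T(yu)$, which may be assumed positive. Fix $v\in V$ with $z^Tv=1$, independently of $y$, and let $L=V\cap z^\perp$. The vector $yu/E$ lies in $v+L$ and is orthogonal to $L$ for the inner product with diagonal $e/y$. It is therefore $v$ minus the projection of $v$ on $L$, and so is uniformly bounded. ∎

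**Lemma 2.2.** *For any weights and fractions, $u^k$ is bounded and $x^k$ converges to a point $x^*$. With $y^*=Ax^*-b$ and $g_k=c^T(x^k-x^*)>0$,*

$$\|Ad^k\|\le C\,c^Td^k,\qquad \|y^k-y^*\|\le Cg_k,\qquad g_k=(u^k)^T(y^k-y^*).\tag{2.5}$$

**Proof.** Take $V=\operatorname{range}A$ and $A^Tz=c$. Then $u^k=P_{y^k/w^k}z$, so Lemma 2.1 gives the boundedness and the first inequality. Hence $\|y^{k+1}-y^k\|\le Cc^T(x^k-x^{k+1})$. Summing gives convergence and the second inequality. The identity follows from $A^Tu^k=c$. ∎

Throughout, $\sigma=\{i:y_i^*=0\}$.

The difficulty is to show that $x^*$ is optimal. As in [21], we pass to the cone of active constraints and normalise. With fixed weights the normalised iteration turns out to have the same form as the original one, apart from a small perturbation of the objective. This permits an induction on the number of constraints.

In the next two lemmas $t_k$ is any bounded positive sequence with $T_k=\sum_{j<k}t_j\to\infty$. A sequence is called *decaying* if it is $O(\varepsilon_k)$, where $\varepsilon_k=\exp(-\theta T_k)$ for some $\theta>0$. Comparison with an integral gives $\sum_{j\ge k}t_j\varepsilon_j=O(\varepsilon_k)$.

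**Lemma 2.3.** *Let $W$ be a subspace, $z$ a vector, and $q^k>0$ a bounded sequence with*

$$q^{k+1}=q^k(e-s_kf^k),\qquad q^kf^k\in W.$$

*Suppose that $\operatorname{dist}(f^k,z+W^\perp)$ is decaying and that $s_k/t_k$ lies between two positive constants. Then $q^k$ has a limit $q^*$, the difference $q^k-q^*$ is decaying, and $f_i^k$ is decaying whenever $q_i^*>0$.*

**Proof.** Let $\hat f^k=P_{q^k}z$, formed with respect to $W$, and let $E_k=\sum_iq_i^k(\hat f_i^k)^2$. By (2.4), $f^k-\hat f^k=O(\varepsilon_k)$. Using also Lemma 2.1(b),

$$z^T(q^k-q^{k+1})=s_k\big(E_k+O(\varepsilon_k)\big),\qquad \|q^{k+1}-q^k\|\le Cs_k(E_k+\varepsilon_k).$$

As $q^k$ is bounded, $\ell_k=\sum_{j\ge k}s_jE_j$ is finite. Thus $q^k$ converges, and

$$z^T(q^k-q^*)=\ell_k+O(\varepsilon_k),\qquad\|q^k-q^*\|\le C(\ell_k+\varepsilon_k).\tag{2.6}$$

Each ratio $|q_i^k-q_i^*|/q_i^k$ is bounded, since it either equals 1 or tends to 0. Also $q^k-q^*\in W$. The Cauchy-Schwarz inequality therefore gives

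$$z^T(q^k-q^*)=(\hat f^k)^T(q^k-q^*)\le E_k^{1/2}\Big(\sum_i\frac{(q_i^k-q_i^*)^2}{q_i^k}\Big)^{1/2}\le CE_k^{1/2}(\ell_k+\varepsilon_k)^{1/2}.$$

It follows that $\ell_k\le C(E_k+\varepsilon_k)$. Hence, for some $a\in(0,\theta)$,

$$\ell_{k+1}=\ell_k-s_kE_k\le \exp(-at_k)\,\ell_k+Ct_k\varepsilon_k .$$

Multiplying by $\exp(aT_{k+1})$ and summing shows that $\ell_k=O(\exp(-aT_k))$. By (2.6), $q^k-q^*$ is decaying.

Since $\sum s_k=\infty$, $E_k\to0$ along a subsequence. A limit point $f^*$ of the corresponding $\hat f^k$ lies in $z+W^\perp$ and satisfies $q^*f^*=0$. The minimising property of $\hat f^k$ now gives, for every $k$,

$$E_k\le\sum_iq_i^k(f_i^*)^2=\sum_i(q_i^k-q_i^*)(f_i^*)^2.$$

So $E_k$ is decaying, and therefore so are $\hat f_i^k$ and $f_i^k$ when $q_i^*>0$. ∎

**Remark 2.1.** Components that have converged can be removed, as follows. Let $U=z+V^\perp$, split the indices into sets $I$ and $J$, and suppose that $\operatorname{dist}(u^k,U)$ and $u_I^k-\bar u_I$ are decaying. Then

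$$U_J=\{u_J:\ u\in U,\ u_I=\bar u_I\}$$

is nonempty, because the projection of $U$ on the coordinates in $I$ is closed. It is a translate of $V_J^\perp$, where $V_J=\{v_J:v\in V\}$. Moreover $\operatorname{dist}(u_J^k,U_J)$ is decaying, because the distance to the solution set of a consistent system of linear equations is at most a constant times the residual.

Call $u$ the *leximin point* of a set if its components, sorted in increasing order, form a vector that is lexicographically larger than the one obtained from any other member.

**Lemma 2.4.** *Let $V\subset\mathbb R^m$ be a subspace and $U=z+V^\perp$. Suppose that*

$$0<y^k\in V,\qquad y^ku^k\in V,\qquad y^{k+1}=y^k(e-t_ku^k),$$

*and that $\operatorname{dist}(u^k,U)$ is decaying. Then $U$ has a leximin point $u^*$, and $u^k-u^*$ is decaying.*

**Proof.** We use induction on $m$. Let

$$Q=\{q\in V:q\ge0,\ e^Tq=1\},\qquad M=\max_{q\in Q}z^Tq,\qquad q^k=y^k/e^Ty^k .$$

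Since $q^k>0$, it lies in the relative interior of $Q$, and $Q$ spans $V$.

Suppose first that $z^Tq$ is constant on $Q$, as it is when $m=1$. Then $Me\in U$, so $P_{y^k}z=Me$, and $u^k-Me$ is decaying by (2.4). Any other $u\in U$ satisfies $u^Tq^0=M$ and so has a component below $M$. Thus $Me$ is the leximin point.

Otherwise $h_k=M-z^Tq^k>0$. Put $\kappa_k=(u^k)^Tq^k$. Then $1-t_k\kappa_k=e^Ty^{k+1}/e^Ty^k>0$, and

$$q^{k+1}=q^k(e-s_kf^k),\qquad f^k=u^k-\kappa_ke,\qquad s_k=\frac{t_k}{1-t_k\kappa_k}.\tag{2.7}$$

We first show that $s_k$ is bounded, however close to the boundary the steps go. Uniformly for $q\in Q$ we have $(u^k)^Tq=z^Tq+O(\varepsilon_k)$. Hence $\kappa_k=M-h_k+O(\varepsilon_k)$ and $\max_iu_i^k\ge M-C\varepsilon_k$. Positivity of $y^{k+1}$ gives $1/t_k>\max_iu_i^k$, so

$$1/s_k=1/t_k-\kappa_k\ge h_k-C\varepsilon_k.\tag{2.8}$$

It is therefore enough to bound $h_k$ away from zero.

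The linear form $Me-z$ is nonnegative on $V\cap\mathbb R^m_+$. By Farkas' lemma there is a $\nu\ge0$ in $Me-z+V^\perp$, and then $h_k=\nu^Tq^k$. Let

$$\phi^k=P_{q^k}(Me-z)=Me-P_{q^k}z,\qquad H_k=\sum_iq_i^k(\phi_i^k)^2=\nu^T(q^k\phi^k).$$

By (2.4), $f^k=h_ke-\phi^k+O(\varepsilon_k)$. Taking the scalar product of the recurrence in (2.7) with $\nu\ge0$ gives

$$h_{k+1}-h_k=s_k\big(H_k-h_k^2+O(\varepsilon_kh_k)\big).\tag{2.9}$$

Now $h_k=(\phi^k)^Tq^k$. Thus $H_k\ge h_k^2$ by Cauchy-Schwarz, and Lemma 2.1(b) gives $H_k\ge2ah_k$ for a constant $a>0$.

Let $k$ be large. If $h_k\le a$, the bracket in (2.9) is at least $h_k(a-C\varepsilon_k)\ge0$. If $h_k>a$, then $s_k\le2/a$ by (2.8), and (2.9) gives $h_{k+1}\ge h_k(1-C\varepsilon_k)\ge a/2$. In both cases $h_{k+1}\ge\min(h_k,a/2)$. So $\inf h_k>0$, and $s_k$ is bounded.

Consequently $s_k/t_k=1+s_k\kappa_k$ and $t_k/s_k=1-t_k\kappa_k$ are both bounded. With $W=V\cap e^\perp$ we have $q^kf^k\in W$ and $W^\perp=V^\perp+\mathbb Re$, so Lemma 2.3 applies to (2.7). Let $q^*\in Q$ be the limit, $I\ne\emptyset$ its support, and $\kappa^*=z^Tq^*$. Then $\kappa_k-\kappa^*$ is decaying, and hence so is $u_I^k-\kappa^*e$.

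The complement $J$ of $I$ is nonempty, since otherwise $\kappa^*e\in U$ and $z^Tq$ would be constant on $Q$. By Remark 2.1, the sequences $y_J^k$ and $u_J^k$ satisfy the hypotheses of the lemma for $V_J$ and $U_J$. By induction $u_J^k-u_J^*$ is decaying, where $u_J^*$ is the leximin point of $U_J$. Set $u_I^*=\kappa^*e$.

It remains to identify $u^*$. For $i\in J$ the positive sequence $q_i^k$ tends to zero, so it is not eventually increasing, and (2.7) forces $u_i^*\ge\kappa^*$. Every $u\in U$ satisfies $u^Tq^*=\kappa^*$. Thus either $u$ has a component below $\kappa^*$, or $u_I=\kappa^*e$ and $u_J\ge\kappa^*e$. In the first case $u$ is inferior to $u^*$. In the second the comparison is decided within $U_J$. So $u^*$ is the leximin point of $U$. ∎

**Theorem 2.1.** *Apply (2.2), (2.3) to (2.1) with fixed weights $w^k=w>0$ and arbitrary $\Delta_k\in(0,1)$.*

(a) *The limit $x^*$ is optimal if and only if $\sum\Delta_k=\infty$.*

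*When this sum is infinite, the following also hold.*

(b) *The whole sequence $u^k$ converges to a Kuhn-Tucker vector $u^*$, and $y^*+u^*>0$.*

(c) *The vector $u_\sigma^*/w_\sigma$ is the leximin point of $\{u_\sigma/w_\sigma:u\text{ a Kuhn-Tucker vector}\}$. The limit $u^*$ depends neither on $x^0$ nor on the fractions.*

(d) *$\|x^k-x^*\|+\|u^k-u^*\|=O(\exp(-\theta S_k))$ for some $\theta>0$.*

**Proof.** If $\sum\Delta_k<\infty$, then $y^*>0$ by (2.3), and $x^*$ is not optimal since $c\ne0$.

Suppose that $S_k\to\infty$. Multiplying constraint $i$ by $w_i$ and using unit weights leaves the iterates unchanged and replaces $u^k$ by $u^k/w$. So we may take $w=e$.

We show that $\mu_k$ is bounded away from zero. By duality there is a $\tilde u\ge0$ with $A^T\tilde u=c$, and so $c^Td^k=\tilde u^T(y^ku^k)\le C\mu_k$. For $j\notin\sigma$, (2.5) then gives $|u_j^k|=|(Ad^k)_j|/y_j^k\le C\mu_k$. Hence

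$$g_k=\sum_{i\in\sigma}y_i^ku_i^k+\sum_{j\notin\sigma}(y_j^k-y_j^*)u_j^k\le C\mu_k\|y^k-y^*\|\le C\mu_kg_k,$$

as required. Since $\mu_k$ is also bounded above, $t_k/\Delta_k$ lies between two positive constants. Thus $t_k$ is bounded and $T_k$ is comparable with $S_k$.

Apply Lemma 2.3 with $W=\operatorname{range}A$, $A^Tz=c$, $q^k=y^k$, $f^k=u^k$ and $s_k=t_k$. It shows that $y^k-y^*$ and $u_{\sigma^c}^k$ are decaying. In particular $\sigma\ne\emptyset$, as $c\neq0$.

Both $y_\sigma^k=A_\sigma(x^k-x^*)$ and $y_\sigma^ku_\sigma^k$ lie in $\operatorname{range}A_\sigma$. By Remark 2.1 and Lemma 2.4, $u_\sigma^k-u_\sigma^*$ is decaying, where $u_\sigma^*$ is the leximin point of $\{u_\sigma:A_\sigma^Tu_\sigma=c\}$. With $u_{\sigma^c}^*=0$ this proves (d).

Suppose that $u_i^*\le0$ for some $i\in\sigma$. Then $y_i^{k+1}\ge y_i^k(1-t_k|u_i^k-u_i^*|)$, while $\sum t_k|u_i^k-u_i^*|<\infty$. This contradicts $y_i^k\to0$. Hence $u_\sigma^*>0$, which proves (a) and (b).

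By strict complementarity, $\sigma$ is the set of constraints active at every solution, and all Kuhn-Tucker vectors vanish off $\sigma$. This gives (c). ∎

**Remark 2.2.** A multiplier defined by successive max-min problems also arises as the limit of the exponential penalty trajectory (Cominetti and San Martín [4]). Here it is reached although the steps need not follow any trajectory.

**Remark 2.3.** The power of $y$ in $\omega=wy$ cannot be raised. Take $\omega_i=y_i^{1+\alpha}$ with $\alpha>0$, and minimise $x_1+x_2$ over $x\ge0$ with constant Δ, starting from $x_1<x_2$. Each step multiplies $x_1$ by $1-\Delta$ and $x_2$ by $1-\Delta(x_1/x_2)^\alpha$. The ratio $x_1/x_2$ decreases geometrically, so $x_2$ has a positive limit.

## 3. Acceleration of the multiplier estimates

The idea of feeding multiplier estimates back as weights is taken from [11]. When $w$ is dual feasible, (2.2) gives the primal-dual affine scaling direction of [8]. Tits and Zhou [16] obtain global and quadratic convergence for a method of this kind under nondegeneracy assumptions, and superlinear convergence by step control alone is treated in [20]. Theorem 2.1 makes a simple safeguard possible: the weights are left alone until the estimates are good.

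Define

$$\rho_k=\max_i|\min(y_i^k,u_i^k)|,\qquad\beta_k=\min_i\max(y_i^k,u_i^k),\qquad\sigma_k=\{i:u_i^k>y_i^k\}.$$

Both $\rho_k$ and $\beta_k$ are positive. Call $k$ a *revision* if

$$(1+S_k)\rho_k<\beta_k.\tag{3.1}$$

At a revision set

$$w_i^{k+1}=u_i^k\quad(i\in\sigma_k),\qquad w_i^{k+1}=\rho_k^2w_i^k\quad(i\notin\sigma_k),\tag{3.2}$$

and otherwise set $w^{k+1}=w^k$.

**Theorem 3.1.** *Apply (2.2), (2.3) to (2.1) with this rule, any $w^0>0$, and any $\Delta_k\in(0,1)$ with $\sum\Delta_k=\infty$.*

(a) *The limit $x^*$ is optimal, and $u^k$ converges to a Kuhn-Tucker vector $u^*$ with $y^*+u^*>0$.*

(b) *For $k\ge1$,*

$$\|u^k-u^*\|\le C^kg_k\prod_{j<k}g_j^2.$$

*If $\Delta_k=\Delta$ is constant, then $g_{k+1}/g_k\to1-\Delta$ and $\|u^k-u^*\|\le(1-\Delta)^{(1+o(1))k^2}$.*

(c) *If $\Delta_k=\max(1/2,\,1-\rho_k)$, then $x^k$ converges Q-quadratically and $\|u^k-u^*\|=o(g_k^2)$.*

**Proof.** There are infinitely many revisions. Otherwise Theorem 2.1 would apply to a tail of the sequence, giving $\rho_k=O(\exp(-\theta S_k))$ and $\lim\beta_k>0$, and (3.1) would hold for all large $k$.

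As $\beta_k$ is bounded, $\rho_k\to0$ along the revisions. It follows that the weights are bounded. Also, a limit point $u$ of $u^k$ along the revisions satisfies $A^Tu=c$ and $\min(y_i^*,u_i)=0$ for all $i$. So $x^*$ is optimal.

Consider a revision with $k$ large. For $j\notin\sigma$ we have $y_j^k>\rho_k$, so $|u_j^k|\le\rho_k$ and $j\notin\sigma_k$. Since $|y_i^ku_i^k|\le C\rho_k$ for all $i$, the identity in (2.5) gives $g_k\le C\rho_k$. For $i\in\sigma$ it follows that $y_i^k\le C\rho_k<\beta_k$, and therefore $u_i^k\ge\beta_k$. Thus $\sigma_k=\sigma$.

For every $k$ put

$$\delta_k=\|c-A_\sigma^Tw_\sigma^k\|,\qquad\eta_k=\|w_{\sigma^c}^k\|.$$

At each late revision we then have

$$w_\sigma^{k+1}=u_\sigma^k\ge\beta_ke,\qquad\delta_{k+1}\le C\|u_{\sigma^c}^k\|\le C\rho_k,\qquad\eta_{k+1}=\rho_k^2\eta_k.\tag{3.3}$$

Two further estimates hold for all large $k$, whether or not $k$ is a revision. First, the vector $f=w^k(y^k-y^*)/y^k$ satisfies $(y^k/w^k)f\in\operatorname{range}A$. It has $f_\sigma=w_\sigma^k$ and $f_{\sigma^c}=O(\eta_kg_k)$. So (2.4) gives

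$$\|u_\sigma^k-w_\sigma^k\|\le C\|c-A^Tf\|\le C(\delta_k+\eta_kg_k).\tag{3.4}$$

Second, $x^k-d^k/\mu_k$ is feasible and $x^*$ is optimal, so $c^Td^k\le\mu_kg_k$. By (2.5), $|u_j^k|/w_j^k\le C\mu_kg_k$ for $j\notin\sigma$. Hence the maximum defining $\mu_k$ is attained in $\sigma$, and

$$\|u_{\sigma^c}^k\|\le C\eta_kg_k\quad\text{provided } u_\sigma^k\le2w_\sigma^k.\tag{3.5}$$

Now choose a late revision $l$, noting that none of the constants above depends on $l$. By (3.3),

$$B:=\delta_{l+1}+\eta_{l+1}\le C\beta_l/(1+S_l).$$

We claim that, if $l$ is large enough, then for all $k>l$

$$w_\sigma^k\ge\tfrac12\beta_le,\qquad\delta_k+\eta_k\le2^{-N_k}B,\tag{3.6}$$

where $N_k$ counts the revisions strictly between $l$ and $k$.

This holds for $k=l+1$. Suppose that it holds up to $k$. Then (3.4) gives $u_\sigma^k\le2w_\sigma^k$, so (3.5) applies. If $k$ is not a revision, nothing changes. If it is, then

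$$\delta_{k+1}+\eta_{k+1}\le(Cg_k+\rho_k^2)\eta_k\le\tfrac12\eta_k.$$

By (3.4), the changes in $w_\sigma$ between $l+1$ and $k+1$ total at most $CB\sum_{N\ge0}2^{-N}\le\beta_l/2$. This proves (3.6).

The same sum shows that $w_\sigma^k$ converges to some $u_\sigma^*>0$. Also $\delta_k,\eta_k\to0$. By (3.4) and (3.5), $u^k\to u^*$ with $u_{\sigma^c}^*=0$, which proves (a).

We now have $g_k=(u^*)^Ty^k$. For $i\in\sigma$, both $u_i^k/w_i^k$ and $\mu_k$ equal $1+O(\delta_k+\eta_kg_k)$. So (2.3) yields

$$g_{k+1}/g_k=1-\Delta_k+O\big(\Delta_k(\delta_k+\eta_kg_k)\big).\tag{3.7}$$

In particular $g_k=O(\exp(-S_k/2))$. By strict complementarity and (3.5), $\rho_k/g_k$ lies between two positive constants, while $\beta_k$ has a positive limit. Therefore every large $k$ is a revision.

It follows from (3.3)–(3.5) that, for large $k$,

$$\delta_{k+1}\le C\eta_kg_k,\qquad\|u_\sigma^{k+1}-u_\sigma^k\|\le C\eta_kg_k,\qquad\eta_{k+1}\le Cg_k^2\eta_k.$$

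The quantity $\eta_kg_k$ is eventually at least halved at each step, so summation gives

$$\|u^k-u^*\|\le C\eta_kg_k.\tag{3.8}$$

Part (b) follows from the recurrence for $\eta_k$, together with (3.7) and (3.8).

In case (c), eventually $1-\Delta_k=\rho_k$, and (2.3) gives $g_{k+1}\ge\rho_kg_k\ge g_k^2/C$. Thus $\eta_{k+1}/g_{k+1}\le\rho_k\eta_k/g_k$, so $\eta_k=o(g_k)$, and (3.8) gives the multiplier bound. Further, $\delta_k=O(g_{k-1}^2)=O(g_k)$, and (3.7) gives $g_{k+1}=O(g_k^2)$. Finally, $\|x^k-x^*\|$ is comparable with $g_k$ by (2.5). ∎

## 4. Comparison with the unweighted method

The unweighted method has $\omega=e$, that is, $w^k=e/y^k$. For constant Δ ≤ 2/3 the following is known [9], [21]; these papers use standard form, which is obtained by taking $y$ as the variable. *The limit $x^*$ is optimal, $u^k$ converges to a Kuhn-Tucker vector with $u_\sigma^*>0$, and $y_i^ku_i^k/g_k\to1/|\sigma|$ for $i\in\sigma$.*

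The quantity γ in [11] is $1/t_k$, which is then comparable with $g_k$. So the rate in [11, Theorem 2.3(c)] is $O(g_k^2)$. The next result determines how far it survives degeneracy.

**Theorem 4.1.** *Consider the unweighted method with constant $\Delta\in(0,2/3]$. The estimate $\|u^k-u^*\|=O(g_k^2)$ holds for every problem (2.1) and every strictly feasible start if and only if $\Delta\le2-\sqrt2$.*

**Proof.** Scale the constraints so that $u_\sigma^*=e$, and write $y_\sigma^k=(g_k/|\sigma|)(e+\zeta^k)$. Then $e^T\zeta^k=0$ and $\zeta^k\to0$. Hence $e$ and $\zeta^k$ lie in $V=\operatorname{range}A_\sigma$.

The minimising property of $u^k$ gives

$$c^Td^k=\sum_i(y_i^ku_i^k)^2\le\sum_i(y_i^ku_i^*)^2=O(g_k^2).$$

By (2.5), $u_{\sigma^c}^k=O(g_k^2)$, so $u_\sigma^k$ is within $O(g_k^2)$ of $e+V^\perp$. Apply (2.4), with scaling $(y_\sigma^k)^2$ and $z=e$, both to $u_\sigma^k$ and to $(e+2\zeta^k)/(e+\zeta^k)^2=e+O(\|\zeta^k\|^2)$. This gives

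$$\|u^k-u^*\|=O(\|\zeta^k\|^2+g_k^2).\tag{4.1}$$

Substituting in (2.3), we find for $i\in\sigma$ that

$$y_i^{k+1}=\frac{g_k}{|\sigma|}\Big(1-\Delta+\Delta\max_j\zeta_j^k+(1-2\Delta)\zeta_i^k+O(\|\zeta^k\|^2+g_k^2)\Big).$$

With $\lambda=(1-2\Delta)/(1-\Delta)$ it follows that

$$g_{k+1}/g_k=1-\Delta+O(\|\zeta^k\|+g_k^2),\qquad\zeta^{k+1}=\lambda\zeta^k+O(\|\zeta^k\|^2+g_k^2).$$

The condition $\Delta\le2-\sqrt2$ is equivalent to $|\lambda|\le1-\Delta$. When it holds, $g_k$ and $\zeta^k$ tend to zero geometrically, and

$$\frac{\|\zeta^{k+1}\|}{g_{k+1}}\le\big(1+C\|\zeta^k\|+Cg_k^2\big)\frac{\|\zeta^k\|}{g_k}+Cg_k.$$

Thus $\|\zeta^k\|=O(g_k)$, and (4.1) gives the estimate.

For the converse, minimise $\frac32(x_1+x_2)$ subject to $x_1\ge0$, $x_2\ge0$ and $\frac12(x_1+x_2)\ge0$. Write $y^k=(g_k/3)(1+\tau_k,\,1-\tau_k,\,1)^T$. Direct calculation gives

$$u^k=e-\frac{\tau_k^2}{3+\tau_k^2}(1,1,-2)^T,\qquad\tau_{k+1}=\tau_k\,\frac{1-2\Delta+|\tau_k|}{1-\Delta+|\tau_k|-\Delta\tau_k^2}.$$

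Let $2-\sqrt2<\Delta\le2/3$, and take $\tau_0\ne0$ small. Then $\tau_k$ never vanishes, $\tau_k\to0$, and $|\tau_{k+1}/\tau_k|\to|\lambda|>1-\Delta$. Hence $\|u^k-u^*\|/g_k^2\to\infty$. ∎

## 5. Implementation notes

An iteration of either weighted method requires one orthogonal factorisation of $\operatorname{diag}(w^k/y^k)^{1/2}A$, so its cost is that of the iteration in [11]. The test (3.1) and the update (3.2) add $O(n)$ operations.

The existential step of [11], in which the solution is guessed and checked, can be carried out on degenerate problems by projection, as in Ye [22]. Let $\hat x$ be the Euclidean projection of $x^k$ on $\{x:A_{\sigma_k}x=b_{\sigma_k}\}$. Let $\hat u$ be the projection of $u^k$ on the solutions of $A^Tu=c$ that vanish off $\sigma_k$. If both exist, $A\hat x\ge b$ and $\hat u\ge0$, then the pair is optimal.

When $\sum\Delta_k=\infty$, Theorems 2.1 and 3.1 give $\sigma_k=\sigma$ eventually, with $\hat x\to x^*$ and $\hat u\to u^*$. By strict complementarity the guess then succeeds for all large $k$. These statements assume exact arithmetic, and no numerical experiments are reported here.
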